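# Optimal Experiment Planning with Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In experiment planning, a contextual bandit learner sees unlabeled contexts, commits to $T$ data collection policies before observing any reward, and must then output an $\epsilon$-optimal policy. Pacchiano, Lee and Brunskill bounded $T$ through the eluder dimension of the reward class $\mathcal F$ and asked for the true complexity of the problem. We introduce the *planning dimension* $d_{\rm plan}$. For every finite class, every context distribution and every failure probability $\delta\le|\mathcal F|^{-3}$, the minimax sample complexity is $\Theta(d_{\rm plan}\log(|\mathcal F|/\delta)/\epsilon^2)$. We give a planner that attains this rate, with an arbitrarily small relative loss in accuracy, without knowing the context distribution. The planning dimension is at most a constant times the eluder dimension, and our planner can use exponentially fewer samples than any design computed context by context. For general $\delta$, a second planner uses exactly the minimax number of samples, with arbitrarily small losses in accuracy and confidence.

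## 1 Introduction

Many experiments cannot react to their own outcomes. Rewards may arrive months late, or data may be collected at sites that do not communicate. Unlabeled contexts, however, are often available beforehand. Zanette et al. [2] formalized this situation as experiment planning and solved it with $\widetilde O(d^2/\epsilon^2)$ samples for linear rewards in dimension $d$.

Pacchiano, Lee and Brunskill [1] treated general reward classes. For functions bounded by a constant $B$ and bounded noise, their main theorem shows that $T$ offline contexts and $T$ reward samples suffice when
$$T\gtrsim \frac{d_{\rm eluder}(\mathcal F,B/T)\log(|\mathcal F|T/\delta)}{\epsilon^2}.\tag{1}$$
They left two problems open: to find the right complexity measure, and to find an algorithm that meets the statistical lower bound.

**Optimal Design with Function Approximation.** The strongest later general guarantee we know of comes from the $\mathcal F$-design of Agarwal et al. [4], extended by Qin and Zhang [5]. Applied at each context, it replaces the eluder dimension by a condition number. Like (1), this pays for estimating the reward of every action. It also ignores that a measurement at one context can settle the decision at another.

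**Contributions.** In Section 4 we define the planning dimension and show that it can replace the eluder dimension in (1), with no $\log T$ factor. Our planner uses $\widetilde O(T+1/\epsilon)$ offline contexts. Here $\widetilde O$ hides powers of logarithms of $|\mathcal F|$, the number of actions, $T$, $1/\epsilon$ and $1/\delta$.

In Section 5 we bound $d_{\rm plan}$ by the earlier complexity measures. This also gives a version of (1) that is at least as good in every parameter and needs no offline contexts.

In Section 6 we prove a matching lower bound on *every* instance for $\delta\le|\mathcal F|^{-3}$. Thus no quantity smaller than $d_{\rm plan}$ by more than a constant factor can appear in a theorem of the form (1). We also prove an exponential separation from the earlier guarantees.

In Section 7 we treat arbitrary $\delta$ and give a planner that needs no more reward samples than the best planner that knows the context distribution. In this regime our geometric upper and lower bounds differ by a factor $\log|\mathcal F|$. We show that approximate distances alone cannot close this gap.

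All results are statistical. The planners of Sections 4 and 7 use exhaustive search.

## 2 Further Related Work

**Moduli and Decision-Estimation Coefficients.** The planning dimension descends from the modulus of continuity of Donoho and Liu [10] and the constrained decision-estimation coefficient [8]. Its relaxation in Section 7 follows the quantile coefficient of [9]. The closest recent work is by Di et al. [7]. They characterize offline bandits with convex reward classes up to doubly logarithmic factors and give a decomposition for unions of classes. Their sampling distribution is given and there are no contexts. Here the class is an arbitrary finite set, and the design must be learned from contexts.

**Pure Exploration.** Maiti et al. [6] study minimax non-adaptive designs for linear bandits, and Ruan et al. [18] learn linear designs from contexts. Li et al. [13] give instance-optimal *adaptive* contextual algorithms. Maximizing the smallest separation between hypotheses is classical in open-loop testing [11]. Multiple correct answers are treated for adaptive sampling in [12].

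**Techniques.** We use exponential weights as in online stochastic packing and covering [15]. Lemma 4.3 applies the sampling argument of Schapire et al. [14] at many scales, in the spirit of optimistic rates [19]. The sampled best responses in Theorem 7.1 come from the algorithm of Aaronson, Impagliazzo and Moshkovitz for free games [16].

## 3 Problem Definition

Contexts are drawn from a distribution $\mathcal P$ on a measurable space $\mathcal X$. The action set $\mathcal A$ and the known class $\mathcal F$ of functions on $\mathcal X\times\mathcal A$ are finite, with $|\mathcal F|\ge2$. We write $\Delta_J$ for the distributions on $J$. A policy maps $\mathcal X$ to $\Delta_{\mathcal A}$. Throughout, $\epsilon,\delta\in(0,1)$.

A *planner* sees $m$ i.i.d. offline contexts and commits, possibly at random, to policies $\pi_1,\dots,\pi_T$. At step $t$ it receives a fresh $x_t\sim\mathcal P$, plays $a_t\sim\pi_t(x_t)$ and observes $r_t$. It then outputs a policy $\widehat\pi$.

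**Assumption 3.1 (Realizability).** For some $f_\star\in\mathcal F$ we have $r_t=f_\star(x_t,a_t)+\xi_t$. Given the past and $(x_t,a_t)$, the noise $\xi_t$ is centered and $1$-subgaussian.

**Assumption 3.2 (Bounded Range).** Every $f\in\mathcal F$ satisfies $|f|\le1/2$.

A general bound $B$ reduces to this case on dividing rewards by $\max(2B,1)$. The next assumption is used only in Sections 6 and 7.

**Assumption 3.3 (Reward Model).** Rewards are conditionally independent with laws $\nu_{f_\star(x_t,a_t)}$. The known family $\nu_y$ is either $\mathcal N(y,1)$ or the law on $\{\pm1\}$ with mean $y$.

Both families satisfy Assumption 3.1, and the second has bounded noise as in [1]. Their $\chi^2$ divergences are $e^{(y-y')^2}-1$ and $(y-y')^2/(1-y'^2)$. Hence, for $|y|,|y'|\le 1/2$,
$$\mathrm{KL}(\nu_y\|\nu_{y'})\le\chi^2(\nu_y\|\nu_{y'})\le2(y-y')^2.\tag{2}$$

Let $\mathbb E_\pi$ denote expectation over $x\sim\mathcal P$ and $a\sim\pi(x)$. Define
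$$\mathrm{gap}_f(x,a)=\max_bf(x,b)-f(x,a),\qquad R_f(\pi)=\mathbb E_\pi\,\mathrm{gap}_f,\qquad\|h\|_\pi^2=\mathbb E_\pi h^2 .$$
A policy $\pi$ is *$\epsilon$-optimal for $f$* if $R_f(\pi)\le\epsilon$. A planner is *$(\epsilon,\delta)$-correct* if, for each $f_\star\in\mathcal F$, its output is $\epsilon$-optimal for $f_\star$ with probability at least $1-\delta$. Under Assumption 3.3, $T^\star(\epsilon,\delta)$ is the least $T$ for which some planner that **knows $\mathcal P$** is $(\epsilon,\delta)$-correct.

## 4 Planning Under the Planning Dimension

A learner need not identify $f_\star$. It only needs the remaining candidates to share a good policy.

**Definition 4.1 (Conflict).** A set $S\subseteq\mathcal F$ is an *$\epsilon$-conflict* if no policy is $\epsilon$-optimal for all its members.

**Definition 4.2 (Planning dimension).** With $q$ ranging over policies, let
$$\Gamma=\sup_q\ \min_{\epsilon\text{-conflicts }S}\ \max_{f,g\in S}\|f-g\|_q^2,\qquad d_{\rm plan}=d_{\rm plan}(\mathcal F,\mathcal P,\epsilon)=\frac{\epsilon^2}{\Gamma}.$$

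The uniform policy shows that $\Gamma>0$. If there are no conflicts, then $\Gamma=\infty$ and $d_{\rm plan}=0$.

Both the conflicts and the distances depend on the unknown $\mathcal P$. The objective is not concave in $q$, and a design fitted to the offline contexts says nothing about unseen ones. Our planner therefore first chooses *which pairs of functions to separate*, and then builds policies on fresh contexts.

Let $G$ be a set of pairs $\{f,g\}$ of distinct functions, viewed as a graph on $\mathcal F$. Put $S_G(g)=\{f:\{f,g\}\notin G\}$, which contains $g$. For a context distribution $Q$, define
$$v_Q(G)=\min_{\lambda\in\Delta_G}\mathbb E_{x\sim Q}\max_a\sum_{\{f,g\}\in G}\lambda_{fg}\,(f-g)^2(x,a),$$
$$u_Q(S)=\max_{\mu\in\Delta_S}\mathbb E_{x\sim Q}\min_a\sum_{f\in S}\mu_f\,\mathrm{gap}_f(x,a),$$
with $v_Q(\emptyset)=\infty$. The first measures how well one design can separate all pairs in $G$. The second measures how well one policy can serve all of $S$.

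For a finite family of functions $h_j:\mathcal X\times\mathcal A\to[0,1]$, $j\in J$, write $h_\lambda=\sum_j\lambda_jh_j$.

> **Algorithm 1: Weights.** Input: $\{h_j\}_{j\in J}$, a rate $\theta\ne0$, and contexts $x_1,\dots,x_k$.
>
> For $t=1,\dots,k$, set
> $$\lambda_t(j)\propto\exp\Big(\theta\sum_{i<t}h_j(x_i,\pi_i(x_i))\Big),\qquad\pi_t(x)\in\arg\min_a\theta\,h_{\lambda_t}(x,a).$$
> Return $\pi_1,\dots,\pi_k$.

> **Algorithm 2: ConflictPlanner.** Input: $T,\epsilon,\delta$, a slack $\eta\in(0,1]$, and three batches of offline contexts of sizes $n,T,n$.
>
> Set $\ell=\log(10|\mathcal F|^2/\delta)$, $\gamma=\ell/T$ and $\kappa=\eta/24$.
>
> 1. Let $\widehat{\mathcal P}$ be the empirical law of the first batch. Find a graph $G$ with $v_{\widehat{\mathcal P}}(G)\ge80\gamma$ and $u_{\widehat{\mathcal P}}(S_G(g))\le e^{5\kappa}\epsilon$ for all $g\in\mathcal F$. If there is none, act arbitrarily.
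> 2. Run Weights on the second batch with $\{(f-g)^2\}_{\{f,g\}\in G}$ and $\theta=-1$. Deploy the resulting policies $\pi_1,\dots,\pi_T$. If $G=\emptyset$, deploy any policies.
> 3. For each $g\in\mathcal F$, run Weights on the third batch with $\{\mathrm{gap}_f\}_{f\in S_G(g)}$ and $\theta=\kappa$. Let $\psi_g$ be the uniform mixture of the resulting policies.

Step 1 is justified by the following lemma, proved in Appendix B.

**Lemma 4.3.** Let $\phi_\lambda(x)=\max_ah_\lambda(x,a)$ and $\kappa\in(0,1/2]$. Let $\widehat{\mathcal P}$ be the empirical law of $n\ge2$ i.i.d. contexts. With probability at least $1-\delta$, for all $\lambda\in\Delta_J$ and both orderings $(Q,Q')$ of $(\mathcal P,\widehat{\mathcal P})$,
$$\mathbb E_Q\phi_\lambda\le e^{4\kappa}\,\mathbb E_{Q'}\phi_\lambda+\alpha,\qquad\alpha=C_0\frac{\log(2|J|)\log(|\mathcal A|n)\log n+\log(1/\delta)}{\kappa^3n},$$
where $C_0$ is universal. The same statement holds with $\min_a$ in place of $\max_a$.

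**Extracting the Policy.** After sampling, compute $\widehat f\in\arg\min_{f\in\mathcal F}\sum_t(f(x_t,a_t)-r_t)^2$ and output $\widehat\pi=\psi_{\widehat f}$. Our main result is the following.

**Theorem 4.4.** There is a universal constant $C$ with the following property. Let $\ell=\log(10|\mathcal F|^2/\delta)$. If $T\ge1$ and $n\ge2$ satisfy
$$T\ge650\,\frac{d_{\rm plan}(\mathcal F,\mathcal P,\epsilon)\,\ell}{\epsilon^2},\qquad n\ge\frac{C}{\eta^4}\Big(T+\frac\ell\epsilon\Big)\log(|\mathcal A|n)\log n,$$
then ConflictPlanner is $((1+\eta)\epsilon,\delta)$-correct.

### 4.1 Proof Sketch of Theorem 4.4

Take a nearly optimal design in Definition 4.2, and join two functions when they are far apart under it. Each set $S_G(g)$ then has small diameter, so it is not a conflict. By Lemma 4.3 this graph passes the test in Step 1.

The reverse direction of the lemma shows that *any* graph passing the test has good values of $v_{\mathcal P}$ and $u_{\mathcal P}$. Weights turns these values into policies. The deployed policies separate every edge, so least squares puts $f_\star$ in $S_G(\widehat f)$, and $\psi_{\widehat f}$ is good for that whole set. Appendix B gives the full proof.

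## 5 Sampling Strategies Without Offline Contexts

We recall the eluder dimension [3]. A point $z$ is *$s$-independent* of $z_1,\dots,z_k$ for a class $\mathcal G$ if some $g,g'\in\mathcal G$ satisfy $\sum_i(g-g')^2(z_i)\le s^2$ and $|g(z)-g'(z)|>s$. A sequence is $s$-independent if each term is $s$-independent of the earlier ones. Then $d_{\rm eluder}(\mathcal G,\epsilon)$ is the greatest length of an $s$-independent sequence with $s\ge\epsilon$.

Let $\mathcal F_x=\{f(x,\cdot):f\in\mathcal F\}$ and
$$\bar d=\mathbb E_{x\sim\mathcal P}\,d_{\rm eluder}(\mathcal F_x,\epsilon/8).$$
An independent sequence for $\mathcal F_x$ is also one for $\mathcal F$, and it cannot repeat an action. So $\bar d\le\min\{d_{\rm eluder}(\mathcal F,\epsilon/8),|\mathcal A|\}$.

**Theorem 5.1.** We have $d_{\rm plan}\le128\,\bar d$. Moreover, there is a planner with $m=0$ that is $(\epsilon,\delta)$-correct whenever $T\ge1$ and
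$$T\ge1152\,\frac{\bar d\,\log(|\mathcal F|/\delta)}{\epsilon^2}.$$

The proof is in Appendix C. It uses finiteness of $\mathcal A$ only to ensure that maximizers and measurable choices exist. Compared with (1), the eluder dimension is averaged over single contexts and taken at the coarser scale $\epsilon/8$. The $\log T$ factor, the bounded noise assumption and the offline data are removed. Per-context bounds with additional logarithmic factors follow from [4, 5].

**Comparison with $\mathcal F$-design.** For $\tau>0$, the condition number of [4] at context $x$ is
$$V_x=\min_{p\in\Delta_{\mathcal A}}\max_{a,f,g}\frac{(f-g)^2(x,a)}{\tau+\mathbb E_{b\sim p}(f-g)^2(x,b)}.$$
Let $\bar V=\mathbb E V_x$, let $q(x)$ be the minimizer, and let $\pi^g$ be the greedy policy of $g$. By Cauchy–Schwarz,
$$R_f(\pi^g)\le2\,\mathbb E_x\max_a|f-g|(x,a)\le2\sqrt{\bar V(\tau+\|f-g\|_q^2)}.\tag{3}$$
Suppose the regularizer is small enough for accuracy $\epsilon$, in the sense that $8\tau\bar V\le\epsilon^2$. Then no set of squared diameter at most $\epsilon^2/(8\bar V)$ is a conflict. Hence $d_{\rm plan}\le8\bar V$.

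## 6 Lower Bounds and the Gap to Earlier Designs

**Theorem 6.1.** Under Assumption 3.3, every $\mathcal F,\mathcal P,\epsilon,\delta$ satisfy
$$T^\star(\epsilon,\delta)\ge\frac{d_{\rm plan}}{2\epsilon^2}\log\frac1{|\mathcal F|^2\delta}.$$
For $\delta\le|\mathcal F|^{-3}$,
$$\frac18\cdot\frac{d_{\rm plan}\log(|\mathcal F|/\delta)}{\epsilon^2}\ \le\ T^\star(\epsilon,\delta)\ \le\ \Big\lceil72\cdot\frac{d_{\rm plan}\log(|\mathcal F|/\delta)}{\epsilon^2}\Big\rceil .$$

In particular, suppose that on some instance $T\ge D\log(|\mathcal F|T/\delta)/\epsilon^2$ samples suffice for all $\delta$. Letting $\delta\to0$ gives $D\ge d_{\rm plan}/2$.

The improvement over earlier guarantees can be exponential.

**Theorem 6.2.** Suppose Assumption 3.3 holds. Let $\epsilon\le1/16$ and let $K\ge8$ be a power of two. There are a class with $|\mathcal F|=K^2$ and $|\mathcal A|=K^2+1$, and $K$ context distributions, with the following properties.

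1. Under each distribution, $d_{\rm plan}\le8\epsilon^2$ and $\bar d\ge K$.
2. Take any planner that is not told the distribution and has $m\le1/(16\epsilon)$ and $T\le K/4$. For one of the distributions and some $f_\star$, its output fails to be $2\epsilon$-optimal with probability at least $1/4$.

On these instances ConflictPlanner finds a $2\epsilon$-optimal policy with $O(\log(K/\delta))$ samples. The bound (1) is $\Omega(K/\epsilon^2)$. Every design that ignores offline contexts, including the per-context $\mathcal F$-design, requires $\Omega(K)$ samples. The theorem also shows that the $1/\epsilon$ term in our offline requirement is necessary. Both theorems are proved in Appendix D.

## 7 Planning at Every Confidence Level

When $\delta$ is large, a planner may gamble on some conflicts and leave them unresolved. A single planner can still match the optimum.

**Theorem 7.1.** Suppose Assumption 3.3 holds. For all $T\ge1$ and $\epsilon,\eta,\zeta\in(0,1)$ there is a planner, not depending on $\mathcal P$ or $\delta$, that uses $T$ reward samples and
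$$m=O\Big(\frac{T^5\log^2(2|\mathcal A|)\log|\mathcal F|}{\zeta^6}\Big)+\widetilde O\Big(\frac1{\eta^4\epsilon}\Big)$$
offline contexts. It is $((1+\eta)\epsilon,\delta+\zeta)$-correct for every $\mathcal P$ and $\delta$ such that $T\ge T^\star(\epsilon,\delta)$.

Here $\widetilde O$ also hides logarithms of $1/\eta$ and $1/\zeta$. No factor is lost in $T$, and $m$ does not depend on the size of $\mathcal X$. The proof, in Appendix E, treats the $T$ policies as cooperating players who receive independent contexts and cannot communicate.

To estimate $T^\star$ in this regime, call $S$ an *$(\epsilon,\rho)$-conflict* if every distribution over policies fails to be $\epsilon$-optimal with probability greater than $\rho$ for some $f\in S$. Define $\Gamma_\rho$ and $d^\rho_{\rm plan}$ as in Definition 4.2 using these conflicts. Then $d^0_{\rm plan}=d_{\rm plan}$.

**Proposition 7.2.** Suppose Assumption 3.3 holds, $\rho\ge0$ and $\zeta>0$. Each of the following holds when its failure probability lies in $(0,1)$:
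$$T^\star(\epsilon,\rho+\zeta)\le\Big\lceil\frac{72\,d^\rho_{\rm plan}\log(|\mathcal F|/\zeta)}{\epsilon^2}\Big\rceil,\qquad T^\star(\epsilon,\rho-\zeta)\ge\frac{\zeta^2d^\rho_{\rm plan}}{\epsilon^2}.$$

*Proof.* If there is no $(\epsilon,\rho)$-conflict, then $\mathcal F$ is not one and both claims are immediate. Otherwise, sample from a policy $q$ under which every such conflict has squared diameter above $\Gamma_\rho/2$. By Lemma A.3, the set $\{f:\|f-\widehat f\|_q^2\le\Gamma_\rho/8\}$ contains $f_\star$ with probability at least $1-\zeta$. This set is not an $(\epsilon,\rho)$-conflict. Drawing the output from a distribution that witnesses this proves the upper bound.

For the lower bound, take an $(\epsilon,\rho-\zeta)$-correct planner. Let $q$ be its sampling policy averaged over steps, offline data and internal randomness. Choose an $(\epsilon,\rho)$-conflict $S$ of squared $q$-diameter at most $\Gamma_\rho$, and choose $g\in S$. Write $\mathbb P_f$ for the law of the experiment when $f_\star=f$. For some $f\in S$, the event $R_f(\widehat\pi)>\epsilon$ has probability above $\rho$ under $\mathbb P_g$. It has probability at most $\rho-\zeta$ under $\mathbb P_f$. Pinsker's inequality, the chain rule and (2) give $\zeta^2\le\frac12\mathrm{KL}(\mathbb P_g\|\mathbb P_f)\le T\Gamma_\rho$. ∎

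**Remark 7.3.** At constant $\delta$, the conflicts and the distances up to constant factors do not determine $T^\star$ to better than a factor of order $\log|\mathcal F|$. To see this, take $\pm1$ rewards, two actions, functions $f_0,\dots,f_N$ and $\epsilon=1/(3N)$. With probability $1/N$ the context is a special point, at which $f_0$ has values $(\frac12,-\frac12)$ and every other function has values $(-\frac12,\frac12)$. Otherwise the context is a uniform vector $(y_0,\dots,y_N)\in\{\pm1\}^{N+1}$, the action is irrelevant, and $f_0=0$.

Compare the instances $f_i=y_i/4$ and $f_i=(y_0+y_i)/4$ for $i\ge1$. They have the same regret functions, and their squared distances agree within a factor of two. In both, the task is to test $f_0$ against the rest. In the second, correlating rewards with $y_0$ gives $T^\star(\epsilon,\frac14)=O(1)$. In the first, the special point is sampled with probability at most $T/N$. Given that it is not, the uniform mixture of the alternatives has $\chi^2$ divergence $((17/16)^T-1)/N$ from the null. Hence $T^\star(\epsilon,\frac14)=\Omega(\log N)$.

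## 8 Conclusion

The cost of experiment planning is governed by how far one design can spread out each set of reward functions that share no good policy. The resulting planning dimension is, up to constants, the best possible replacement for the eluder dimension in (1), and the corresponding design can be learned from unlabeled contexts. Two questions remain. Which classes admit computationally efficient optimal planners? Can the offline requirement of Theorem 7.1 be made nearly linear in $T$?

## A Supporting Lemmas

These lemmas follow standard arguments. We repeatedly use the convexity bound
$$e^{\theta y}\le1+(e^\theta-1)y\qquad(\theta\in\mathbb R,\ y\in[0,1]).\tag{4}$$

**Lemma A.1.** Let $Y_1,\dots,Y_k\in[0,1]$ be adapted, $\theta\in\mathbb R$ and $L>0$. With probability at least $1-e^{-L}$,
$$\theta\sum_tY_t\le(e^\theta-1)\sum_t\mathbb E_{t-1}Y_t+L.$$

*Proof.* By (4), $\exp\sum_{i\le t}\big(\theta Y_i-(e^\theta-1)\mathbb E_{i-1}Y_i\big)$ is a supermartingale. Apply Markov's inequality. ∎

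**Lemma A.2.** Run Weights on $k$ i.i.d. contexts from $\mathcal P$. Let $\bar\pi$ be the uniform mixture of its policies and $L=\log(2|J|/\delta)$. In each case below, with probability at least $1-\delta$ the inequality holds for all $j\in J$.

(a) If $\theta=-1$, then $\mathbb E_{\bar\pi}h_j\ge e^{-1}\min_\lambda\mathbb E_x\max_ah_\lambda-2L/k$.

(b) If $\theta=\kappa\in(0,1]$, then $\mathbb E_{\bar\pi}h_j\le e^\kappa\max_\lambda\mathbb E_x\min_ah_\lambda+4L/(\kappa k)$.

*Proof.* Put
$$H_t(j)=\sum_{i\le t}h_j(x_i,\pi_i(x_i)),\qquad\Phi_t=\sum_je^{\theta H_t(j)},\qquad w=\max_\lambda\mathbb E_x\min_a(e^\theta-1)h_\lambda(x,a).$$
The numbers $\theta$ and $e^\theta-1$ have the same sign. So (4) and the choice of $\pi_t$ give $\mathbb E_{t-1}\Phi_t\le(1+w)\Phi_{t-1}$, and hence $\mathbb E\Phi_k\le|J|e^{kw}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\theta H_k(j)\le kw+L\quad\text{for all }j.$$
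By Lemma A.1 and a union bound, with probability at least $1-\delta/2$,
$$-\theta H_k(j)\le(e^{-\theta}-1)k\,\mathbb E_{\bar\pi}h_j+L\quad\text{for all }j.$$
Adding gives $(1-e^{-\theta})\mathbb E_{\bar\pi}h_j\le w+2L/k$. For (a), divide by $1-e<0$. For (b), divide by $1-e^{-\kappa}\ge\kappa/2$. ∎

**Lemma A.3 (Least squares).** Fix the deployed policies and let $q$ be their uniform mixture. With probability at least $1-\delta$, we have $\|\widehat f-f_\star\|_q^2\le9\log(|\mathcal F|/\delta)/T$.

*Proof.* Fix $f$ and put $y_t=(f-f_\star)(x_t,a_t)$. If $\widehat f=f$, then $\sum_t(2\xi_ty_t-y_t^2)\ge0$. Subgaussianity, (4) and $1-e^{-1/8}\ge1/9$ give
$$\mathbb E_{t-1}e^{(2\xi_ty_t-y_t^2)/4}\le\mathbb E_{t-1}e^{-y_t^2/8}\le e^{-\|f-f_\star\|_{\pi_t}^2/9}.$$
Thus $\mathbb P(\widehat f=f)\le e^{-T\|f-f_\star\|_q^2/9}$. Sum over the functions that violate the claim. ∎

## B Proofs of Section 4

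### B.1 Proof of Lemma 4.3

The argument is the same for the maximum and the minimum. Put $s_i=e^{-i\kappa}$ and $I=\lceil\kappa^{-1}\log n\rceil$, so that $s_I\le1/n$. For $1\le i\le I$, let
$$k_i=\Big\lceil\frac{12\log(|\mathcal A|n)}{\kappa^2s_i}\Big\rceil,\qquad L_i=k_i\log|J|+\log\frac{2I}\delta .$$

*Sparse weights.* For each empirical distribution $\sigma$ of a $k_i$-tuple from $J$, let $X_{i,\sigma}=\{x:\phi_\sigma(x)\ge s_{i+1}\}$. There are at most $|J|^{k_i}$ such sets for each $i$. Apply Lemma A.1 to their indicators with $\theta=\pm\kappa$ and $L=L_i$. With probability at least $1-\delta$, for all $i,\sigma$ and both orderings,
$$Q(X_{i,\sigma})\le e^\kappa Q'(X_{i,\sigma})+\frac{2L_i}{\kappa n}.\tag{5}$$
Fix a sample for which (5) holds.

*General weights.* Fix $\lambda$ and $i$. Let $\sigma$ be the empirical distribution of $k_i$ independent draws from $\lambda$. For a fixed $(x,a)$, the multiplicative Chernoff bounds give the following.

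- If $h_\lambda(x,a)\ge s_i$, then $h_\sigma(x,a)<s_{i+1}$ has probability at most $\exp(-k_is_i(1-e^{-\kappa})^2/2)$.
- If $h_\lambda(x,a)<s_{i+2}$, then $h_\sigma(x,a)\ge s_{i+1}$ has probability at most $\exp(-k_is_{i+2}(e^\kappa-1)^2/3)$.

Since $s_{i+2}(e^\kappa-1)^2=s_i(1-e^{-\kappa})^2\ge s_i\kappa^2/4$, both probabilities are at most $1/(|\mathcal A|n)$. Take a union bound over actions. For each $x$, with probability at least $1-1/n$ over $\sigma$,
$$\phi_\lambda(x)\ge s_i\ \Longrightarrow\ x\in X_{i,\sigma}\ \Longrightarrow\ \phi_\lambda(x)\ge s_{i+2}.$$
Averaging (5) over $\sigma$ therefore yields
$$Q(\phi_\lambda\ge s_i)\le e^\kappa Q'(\phi_\lambda\ge s_{i+2})+\frac{2L_i}{\kappa n}+\frac3n.\tag{6}$$

*Summing over scales.* Integrating tail probabilities gives
$$\mathbb E_Q\phi_\lambda\le s_I+\sum_{i=1}^I(s_{i-1}-s_i)\,Q(\phi_\lambda\ge s_i),\qquad\sum_{i=1}^I(s_{i+2}-s_{i+3})\,Q'(\phi_\lambda\ge s_{i+2})\le\mathbb E_{Q'}\phi_\lambda.$$
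As $s_{i-1}-s_i=e^{3\kappa}(s_{i+2}-s_{i+3})$, inequality (6) implies
$$\mathbb E_Q\phi_\lambda\le e^{4\kappa}\mathbb E_{Q'}\phi_\lambda+\frac4n+\frac2{\kappa n}\sum_{i=1}^I(s_{i-1}-s_i)L_i .$$
We have $s_{i-1}-s_i\le2\kappa s_i$, $s_ik_i\le13\kappa^{-2}\log(|\mathcal A|n)$ and $I\le2\kappa^{-1}\log n$. So the last sum is at most
$$52\kappa^{-2}\log|J|\log(|\mathcal A|n)\log n+\log(2I/\delta).$$
This proves the lemma. ∎

### B.2 Proof of Theorem 4.4

Apply Lemma 4.3 twice, each time with failure probability $\delta/5$: to all the functions $(f-g)^2$ with the maximum, and to all the functions $\mathrm{gap}_f$ with the minimum. For $C$ large enough, the condition on $n$ ensures
$$\alpha\le\min(\gamma,\kappa\epsilon),\qquad 4\ell/(\kappa n)\le\kappa\epsilon.$$
Also $e^{4\kappa}\le2$. Hence, simultaneously for all graphs $G$, all nonempty $S$ and both orderings,
$$v_Q(G)\le2v_{Q'}(G)+\gamma,\qquad u_Q(S)\le e^{4\kappa}u_{Q'}(S)+\kappa\epsilon.\tag{7}$$
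Condition on a first batch satisfying (7).

*Step 1 finds a graph.* The condition on $T$ says that $\Gamma\ge650\gamma$. Choose $q$ under which every conflict has squared diameter greater than $644\gamma$. Let
$$G^\star=\{\{f,g\}:\|f-g\|_q^2\ge161\gamma\}.$$
A maximum over actions is at least the average under $q$. So $v_{\mathcal P}(G^\star)\ge161\gamma$, and (7) gives $v_{\widehat{\mathcal P}}(G^\star)\ge80\gamma$.

By the triangle inequality, each $S_{G^\star}(g)$ has squared diameter at most $644\gamma$. It is therefore not a conflict, and some policy is $\epsilon$-optimal for all its members. A minimum over actions is at most the average under that policy, so $u_{\mathcal P}(S_{G^\star}(g))\le\epsilon$. By (7), $u_{\widehat{\mathcal P}}(S_{G^\star}(g))\le e^{5\kappa}\epsilon$. Thus $G^\star$ passes the test.

*The chosen graph yields good policies.* Let $G$ be the graph found in Step 1. By (7),
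$$v_{\mathcal P}(G)\ge39\gamma,\qquad u_{\mathcal P}(S_G(g))\le e^{10\kappa}\epsilon\quad\text{for all }g.$$
The other two batches are independent of $G$. Let $\bar\pi$ be the uniform mixture of the deployed policies. By Lemma A.2(a), except with probability $\delta/5$,
$$\|f-g\|_{\bar\pi}^2\ge39\gamma/e-2\gamma>9\gamma\quad\text{for all }\{f,g\}\in G.\tag{8}$$
Apply Lemma A.2(b) for each $g$ with failure probability $\delta/(5|\mathcal F|)$. Except with probability $\delta/5$, for all $g$ and all $f\in S_G(g)$,
$$R_f(\psi_g)\le e^{11\kappa}\epsilon+\kappa\epsilon\le e^{\eta/2}\epsilon\le(1+\eta)\epsilon.\tag{9}$$

*The output is good.* By Lemma A.3, $\|\widehat f-f_\star\|_{\bar\pi}^2\le9\gamma$ except with probability $\delta/5$. Then (8) gives $f_\star\in S_G(\widehat f)$, and (9) applies. The five failure probabilities sum to $\delta$. ∎

## C Proof of Theorem 5.1

Fix $D>0$. For a context $x$, put
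$$d_x=d_{\rm eluder}(\mathcal F_x,\epsilon/8),\qquad s_x=\frac\epsilon8\Big(1+\frac{d_x}D\Big).$$
For each $j\ge0$, let $Z_j$ be a $2^js_x$-independent sequence of actions for $\mathcal F_x$ that cannot be extended. Then $|Z_j|\le d_x$. Define
$$q(x)=\sum_{j\ge0}2^{-j-1}\,\mathrm{Uniform}(Z_j),$$
using an arbitrary action when $Z_j$ is empty. This policy does not depend on $\mathcal P$.

Fix $f,g\in\mathcal F$. Let $h=(f-g)(x,\cdot)$ and $M=\max_a|h(a)|$. If $M>s_x$, choose $j$ with $2^js_x<M\le2^{j+1}s_x$. Since $Z_j$ cannot be extended, $\sum_{a\in Z_j}h(a)^2>4^js_x^2$. In particular $Z_j$ is nonempty, and
$$\mathbb E_{a\sim q(x)}h(a)^2\ge\frac{2^{j-1}s_x^2}{d_x}\ge\frac{s_xM}{4d_x}\ge\frac{\epsilon M}{32D}.$$
In all cases, then, $M\le s_x+(32D/\epsilon)\,\mathbb E_{a\sim q(x)}h(a)^2$.

If $D\ge\bar d$, then $\mathbb Es_x\le\epsilon/4$, and the first inequality in (3) gives
$$R_f(\pi^g)\le\frac\epsilon2+\frac{64D}\epsilon\|f-g\|_q^2 .$$
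So $\pi^g$ is $\epsilon$-optimal for $f$ whenever $\|f-g\|_q^2\le\epsilon^2/(128D)$. Every conflict must have a larger squared diameter, which gives $d_{\rm plan}\le128D$. Let $D\downarrow\bar d$ to obtain the first claim.

For the second claim, take $D=\epsilon^2T/(1152\log(|\mathcal F|/\delta))$, which is at least $\bar d$. Deploy $q$ at every step and output $\pi^{\widehat f}$. By Lemma A.3, $\|\widehat f-f_\star\|_q^2\le\epsilon^2/(128D)$ with probability at least $1-\delta$. ∎

## D Proofs of Section 6

### D.1 Proof of Theorem 6.1

For the lower bound we may assume that a conflict exists. Take an $(\epsilon,\delta)$-correct planner, and let $\omega$ collect its offline data and internal randomness. Let $\delta_f(\omega)$ be its failure probability under $f$ given $\omega$. The law of $\omega$ does not depend on $f$, so we can fix an $\omega$ with $\sum_f\delta_f(\omega)\le|\mathcal F|\delta$.

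The policies $\pi_1,\dots,\pi_T$ are now fixed. Let $q$ be their uniform mixture and $\mathbb P_f$ the law of the data under $f$. Choose a conflict $S$ of squared $q$-diameter at most $\Gamma$, and choose $g\in S$. By independence and (2), every $f\in S$ satisfies
$$1+\chi^2(\mathbb P_g\|\mathbb P_f)\le\prod_t\big(1+2\|f-g\|_{\pi_t}^2\big)\le e^{2T\Gamma}.$$
Since $S$ is a conflict, the events $\{R_f(\widehat\pi)>\epsilon\}$ for $f\in S$ cover the sample space. Two applications of Cauchy–Schwarz give
$$1\le\sum_{f\in S}\mathbb P_g(R_f(\widehat\pi)>\epsilon)\le e^{T\Gamma}\sum_{f\in S}\sqrt{\delta_f(\omega)}\le e^{T\Gamma}|\mathcal F|\sqrt\delta .$$
Taking logarithms proves the first claim. If $\delta\le|\mathcal F|^{-3}$, then $\log\frac1{|\mathcal F|^2\delta}\ge\frac14\log\frac{|\mathcal F|}\delta$. The upper bound is Proposition 7.2 with $\rho=0$ and $\zeta=\delta$. ∎

### D.2 Proof of Theorem 6.2

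Let $i,j,b,s$ range over $\{0,1\}^{\log_2K}$. The contexts are $x_\circ$ and the points $x_j$. The actions are $\mathsf{safe}$ and the pairs $(i,b)$. Define $\mathcal F=\{f_{j,s}\}$ by
$$f_{j,s}(x_\circ,\mathsf{safe})=\tfrac12,\qquad f_{j,s}(x_\circ,(j,b))=\tfrac12(-1)^{\langle b,s\rangle},\qquad f_{j,s}(x_j,(j,s))=\tfrac12,$$
with all other values zero. The distribution $\mathcal P_j$ puts mass $p=8\epsilon\le1/2$ on $x_j$ and the rest on $x_\circ$.

*Part 1.* Under $\mathcal P_j$, always playing $\mathsf{safe}$ is optimal for every $f_{i,s}$ with $i\ne j$. So every conflict contains some $f_{j,s}$ and at least one other function. Let $q$ play $(j,b)$ with $b$ uniform. Then $f_{j,s}$ has squared distance at least $(1-p)/4\ge1/8$ from every other function. Hence $d_{\rm plan}\le8\epsilon^2$.

At $x_\circ$, fix $b\ne0$. The $K$ actions $(i,b)$ form an $\epsilon/8$-independent sequence, witnessed by pairs $f_{i,s},f_{i,s'}$ with $\langle b,s\rangle$ and $\langle b,s'\rangle$ of different parity. At $x_j$, the $K$ actions $(j,s)$ form such a sequence, witnessed by $f_{j,s}$ and $f_{i,s}$ with $i\ne j$. Hence $\bar d\ge K$.

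*Part 2.* With probability at least $1-mp\ge1/2$, all offline contexts equal $x_\circ$. Condition on this event. The planner's average sampling policy $q$ then does not depend on $j$. Choose $j$ so that $q(x_\circ)$ gives total mass at most $1/K$ to the actions $(j,\cdot)$, and work under $\mathcal P_j$.

Let $f_\circ$ equal $1/2$ at $(x_\circ,\mathsf{safe})$ and zero elsewhere. Then
$$\frac1K\sum_s\|f_{j,s}-f_\circ\|_q^2\le\frac{1-p}{4K}+\frac p{4K}=\frac1{4K}.$$
By (2), Pinsker's inequality and Jensen's inequality, the total variation distance between the experiments under $f_\circ$ and $f_{j,s}$, averaged over $s$, is at most $\sqrt{T/(4K)}\le1/4$.

A policy that is $2\epsilon$-optimal for $f_{j,s}$ must play $(j,s)$ at $x_j$ with probability at least $1/2$. Any policy does this for at most two values of $s$. The conditional success probability, averaged over $s$, is therefore at most $2/K+1/4\le1/2$. So for some $s$ the unconditional failure probability is at least $1/4$. ∎

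## E Proof of Theorem 7.1

Put $\tau=\zeta/5$ and $\kappa=\eta/24$. We use two standard facts [17].

- **(F1)** Given $M$ functions with values in $[0,1]$ and $k$ i.i.d. samples, the expected largest absolute deviation of an empirical mean from its expectation is at most $\sqrt{\log(2M)/(2k)}$. So the empirical maximizer loses at most $\sqrt{2\log(2M)/k}$ in expectation.
- **(F2)** For any sequence $w_1,\dots,w_N\in[0,1]^{\mathcal F}$, exponential weights chooses each $\mu_i\in\Delta_{\mathcal F}$ from $w_1,\dots,w_{i-1}$ so that $\sum_i\langle\mu_i,w_i\rangle\le\min_f\sum_iw_i(f)+\sqrt{(N/2)\log|\mathcal F|}$.

**Step 1: reduction to naming a set.** Choose $n=\widetilde O(\eta^{-4}\epsilon^{-1})$ so that $4\log(2|\mathcal F|/\tau)/(\kappa n)\le\kappa\epsilon$, and so that Lemma 4.3, applied to the gaps with failure probability $\tau$, has $\alpha\le\kappa\epsilon$. From $n$ offline contexts form
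$$\mathcal S=\{S\subseteq\mathcal F:\ S\neq\emptyset,\ u_{\widehat{\mathcal P}}(S)\le e^{5\kappa}\epsilon\}.$$
As in Appendix B.2, except with probability $\tau$, the family $\mathcal S$ contains every nonempty non-conflict and each of its members has $u_{\mathcal P}(S)\le e^{10\kappa}\epsilon$. Condition on such a batch.

Hold out another $n$ contexts. Once a set $S\in\mathcal S$ has been named, Lemma A.2(b) applied to them gives a policy that is $(1+\eta)\epsilon$-optimal for all of $S$, except with probability $\tau$. It remains to name a set in $\mathcal S$ that contains $f_\star$ with probability at least $1-\delta-3\tau$.

**Step 2: a fixed prior.** Fix $\mu\in\Delta_{\mathcal F}$. Given queries $z\in(\mathcal X\times\mathcal A)^T$ and their rewards, the *Bayes decoder* names a member of $\mathcal S$ of largest posterior mass. Let $W_\mu(z;f)$ be the probability that this set contains $f$ when $f_\star=f$ and the queries are $z$. Put $W_\mu(z)=\sum_f\mu_fW_\mu(z;f)$. These functions can be computed without knowing $\mathcal P$.

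A *profile* is a sequence of $T$ deterministic policies. Its *value* is
$$\mathbb E\,W_\mu\big((x_t,\pi_t(x_t))_{t\le T}\big),\qquad(x_1,\dots,x_T)\sim\mathcal P^T.$$

Some profile has value at least $1-\delta$. Indeed, take an $(\epsilon,\delta)$-correct planner with $T$ samples. The set $\{f:R_f(\widehat\pi)\le\epsilon\}$ is empty or belongs to $\mathcal S$, and it contains $f_\star$ with probability at least $1-\delta$. Write each random action as a function of its context and an independent seed. Fix the seeds, the planner's offline data and its other randomness so that the $\mu$-average success probability stays at least $1-\delta$. This gives a profile, and the Bayes decoder does at least as well on it.

We now learn a profile of expected value at least $1-\delta-2\tau$. Let $k=\lceil2T^2\log(2|\mathcal A|)/\tau^2\rceil$. For each $t\le T$, draw fresh tuples $x^{t,1},\dots,x^{t,k}\sim\mathcal P^T$. For each table $b\in\mathcal A^{k\times T}$, define
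$$\pi_t^b(x)\in\arg\max_a\frac1k\sum_{i=1}^kW_\mu\big(z^{t,i,b}(x,a)\big).\tag{10}$$
Here $z^{t,i,b}(x,a)$ has entry $(x,a)$ in position $t$ and entry $(x_s^{t,i},b_{i,s})$ in each position $s\ne t$. Choosing one table for each $t$ gives at most $M=|\mathcal A|^{kT^2}$ candidate profiles.

To see that some candidate is good, start from a profile of value at least $1-\delta$ and replace its policies in the order $t=1,\dots,T$. Just before replacement $t$, the current profile is independent of the tuples $x^{t,i}$. Let $b_{i,s}$ be the action that its $s$-th policy takes at $x_s^{t,i}$. For every $(x,a)$, the average in (10) is then an i.i.d. estimate of the profile's value with query $t$ fixed to $(x,a)$. By (F1), applied for each $x$, replacing the $t$-th policy by $\pi_t^b$ lowers the expected value by at most $\sqrt{2\log(2|\mathcal A|)/k}\le\tau/T$. So the best candidate has expected value at least $1-\delta-\tau$.

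Select the candidate of largest empirical value on $k'=\lceil2\log(2M)/\tau^2\rceil$ fresh tuples. By (F1) this loses at most another $\tau$ in expectation. The procedure uses
$$kT^2+k'T=O\big(T^5\tau^{-4}\log^2(2|\mathcal A|)\big)$$
offline contexts and no rewards.

**Step 3: removing the prior.** Run exponential weights over $\mathcal F$ for $N=\lceil\tau^{-2}\log|\mathcal F|\rceil$ rounds. In round $i$, apply Step 2 to $\mu_i$ with fresh contexts. Call the resulting profile, together with the Bayes decoder of $\mu_i$, *plan $i$*. Apply the profile to one more fresh tuple to obtain queries $z_i$, and set $w_i(f)=W_{\mu_i}(z_i;f)$.

Given plan $i$, the mean of $w_i(f)$ is that plan's success probability under $f$. Step 2 gives $\mathbb E\langle\mu_i,w_i\rangle\ge1-\delta-2\tau$. Taking expectations in (F2), we obtain for every $f\in\mathcal F$
$$\frac1N\sum_{i=1}^N\mathbb E\,w_i(f)\ge1-\delta-3\tau .$$
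Deploy one of the $N$ plans, chosen uniformly at random. It uses $T$ reward samples and names a set containing $f_\star$ with probability at least $1-\delta-3\tau$.

Together with Step 1, the failure probability is at most $\delta+5\tau=\delta+\zeta$. The total number of offline contexts is $2n+N(kT^2+k'T+T)$, which is within the stated bound. ∎
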